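# The Achievable Complexities of Local Optimization under Forbidden Submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demaine and Langerman asked which probe complexities can arise in optimizing a matrix that avoids given order patterns as submatrices. We answer this question for deterministic algorithms that seek a local maximum, in the 4-neighborhood, of a matrix with distinct entries and at most $n$ rows and columns. The complexity is either bounded or between $\lg n-1$ and $O(n)$, and up to constant factors every nondecreasing function in this range occurs. Finitely many patterns suffice if the function is also computable in polynomial time and grows by at most a constant factor when $n$ doubles. The exponents of the complexities $n^{\alpha+o(1)}$ given by finitely many patterns are exactly the limit-computable reals in $[0,1]$. It is undecidable whether a finite list of patterns gives complexity $\Theta(\lg n)$ or $\Theta(n)$. We also close the exponential gap for totally monotone matrices, where the complexity is $\Theta(n)$.

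## 1 Introduction

Many geometric algorithms search a matrix of distances without computing most of its entries. They succeed because geometry excludes certain small order patterns from every submatrix. The best-known example is total monotonicity, a single forbidden $2\times2$ configuration, which lets Aggarwal et al. [1] find the maximum of an $n\times n$ matrix in $O(n)$ time.

For a *local* maximum, $\Theta(n)$ probes are necessary and sufficient without any assumption [3,14,16]. Demaine and Langerman [11] set out to understand which properties bring this cost down to a polylogarithm. They showed that unimodal columns give $\Theta(\lg^2 n)$ and that total unimodality gives $\Theta(\lg n)$. They also observed that these properties are defined by finitely many forbidden submatrices, and they asked for the complexities achievable over all choices of forbidden submatrices. Later work on local search has studied, among other things, randomization [7] and rounds of probes [6], but we know of no progress on this question.

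The known examples suggest a short list of complexities, together with a criterion for reading the right one off the patterns. We prove that neither exists. There is exactly one gap, between constant and logarithmic, and above it every nondecreasing rate up to linear occurs. Finite lists of patterns already give, for instance,
$$\Theta(\lg n\lg\lg n),\qquad \Theta(\lg^3 n),\qquad \Theta(2^{\sqrt{\lg n}}),\qquad \Theta(n^{1/\pi}),\qquad \Theta(n/\lg n).$$
No algorithm can tell the logarithmic lists from the linear ones. Table 1 collects the results, which include tight bounds for total monotonicity.

| Assumption | Previous bounds [11,16] | This paper |
|---|---|---|
| Any set of forbidden patterns | $O(n)$ | bounded, or $>\lg n-1$ [Thm. 1] |
| | | every nondecreasing $g$ with $\lg n\le g(n)\le n$ occurs [Thm. 3] |
| A finite set of forbidden patterns | $O(n)$ | every such $g$ occurs if it is polynomial-time computable and $g(2n)=O(g(n))$ [Thm. 4] |
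| | | exponents are the limit-computable reals in $[0,1]$ [Thm. 5] |
| | | $\Theta(\lg n)$ versus $\Theta(n)$ is undecidable [Thm. 6] |
| Totally $+j$ monotone | $\Omega(\lg n)$, $O(n)$ | $\Theta(n)$; randomized $\Omega(\sqrt n)$ and $O(\sqrt n\lg n)$ [Thm. 7] |
| Totally $+j,+i$ monotone | $\Omega(\lg^2 n)$, $O(n)$ | $\Theta(\lg^2 n)$ [Thm. 8] |

**Table 1.** Probes needed to find a local maximum in a matrix with at most $n$ rows and columns. Bounds are deterministic unless noted, and rates occur up to constant factors.

The difficulty is that a class defined by forbidden patterns contains all submatrices of its members. If we pad a small hard instance to obtain an intermediate complexity, then the unpadded instance is in the class too. We therefore construct *rigid* matrices. They can contain an arbitrarily hard search problem, yet deleting any nonempty set of rows and columns creates a local maximum that can be found in $O(\lg n)$ probes. The same algorithm works on every matrix that merely looks like one of ours on submatrices of constant size. This is what makes finite lists possible.

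Several ideas come from other settings. Encoding machines by tilings goes back to Berger [4], and Braunfeld [5] used tilings to prove undecidability results for hereditary graph classes. Our gap theorem follows the speedup arguments of distributed computing [8], where the complexity of locally checkable problems is also undecidable [17]. Dantchev and Riis [10] showed that a built-in order destroys a complexity gap for resolution. Theorem 5 parallels Meyerovitch's description of the entropy dimensions of subshifts of finite type [15]. None of these results is about probing matrices.

Sections 2 and 3 prove the gap and some basic search lemmas. Section 4 constructs the rigid matrices, Section 5 passes to finite lists, and Section 6 derives the classification. Section 7 treats total monotonicity.

## 2 Total Properties

All matrices have distinct real entries. Rows are numbered from the top and columns from the left. A *local maximum* is a cell larger than its (at most four) horizontal and vertical neighbors. A *submatrix* is given by any nonempty sets of rows and columns. A *pattern* is a matrix considered only up to the relative order of its entries.

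A *total property* $\mathcal P$ is a set of matrices that depends only on the pattern and is closed under taking submatrices. Equivalently, $\mathcal P=\mathrm{Forb}(F)$ is the set of matrices with no submatrix in some set $F$ of patterns. Forbidding a partial order, as in [11], is the same as forbidding its finitely many linear extensions.

An algorithm is told the dimensions of a matrix and learns one entry per probe. Let $L_{\mathcal P}(n)$ be the optimal deterministic worst-case number of probes for finding a local maximum in matrices of $\mathcal P$ with at most $n$ rows and columns. We write $L_F$ when $\mathcal P=\mathrm{Forb}(F)$. This function is nondecreasing, and it is $O(n)$ [16]. Randomized lower bounds allow error probability $1/3$.

**Lemma 1.** *For finite $F$, the number $L_F(n)$ is computable from $F$ and $n$.*

*Proof.* Increasing bijections of $\mathbb R$ preserve $\mathrm{Forb}(F)$ and local maxima. So whether an algorithm can finish within $q$ further probes depends only on the cells probed and the relative order of the answers. Hence $L_F(n)$ is the value of a finite game. □

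**Theorem 1.** *For every total property $\mathcal P$, either $L_{\mathcal P}(n)>\lg n-1$ for all $n$, or $L_{\mathcal P}$ is bounded. The second case holds if and only if, for some $k$, every matrix in $\mathcal P$ has a local maximum within $k$ rows and $k$ columns of a corner.*

*Proof.* Suppose that $q=L_{\mathcal P}(n)\le\lg n-1$ for one value of $n$. We search any $M\times M'$ matrix in $\mathcal P$ with $q$ probes, by running the algorithm for size $n$ on a submatrix chosen along the way.

If $M\le n$, we keep all rows. Otherwise, for $s\in\{0,\dots,n\}$, consider the first $s$ and the last $n-s$ rows. Row $x$ of this submatrix is row $x$ of the matrix if $x\le s$, and row $x+M-n$ if $x>s$. We maintain a set of candidates for $s$, initially all $n+1$ values. When the algorithm probes row $x$, we keep the larger of the two groups $\{s\ge x\}$ and $\{s<x\}$. All remaining candidates then agree on the row to be probed. We treat columns in the same way.

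At the end, at least $(n+1)/2^q>2$ candidates remain. If the algorithm outputs row $x$, we choose a candidate $s\notin\{x-1,x\}$, and likewise for columns. The chosen submatrix is in $\mathcal P$, so the output is a local maximum of it. This cell has the same neighbors in the whole matrix, so it is a local maximum there too. It lies within $n$ rows and $n$ columns of a corner.

Every bounded $L_{\mathcal P}$ satisfies the supposition for large $n$. Conversely, a local maximum near a corner can be found with $O(k^2)$ probes. □

## 3 Search Lemmas

We begin with a form of Fibonacci search [13].

**Lemma 2.** *Given a cell in a segment of a row or column, $O(\lg n)$ probes find a cell of the segment that is at least as large and exceeds its neighbors in the segment.*

*Proof.* Keep the best cell probed so far and the runs of unprobed cells on its two sides. Probe the middle of the longer run. The maximum of the two lengths halves at least every two probes. □

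Our polynomial lower bounds come from a hidden-path argument in the style of [2]. A *list* is a sequence $1=a_0<a_1<\dots<a_k\le b$.

**Lemma 3.** *Suppose that every list determines a $b\times b$ array, and that appending an element $a_{k+1}$ changes only cells in row $a_k$ and column $a_{k+1}$. Then finding the last element of the list takes at least $(b-1)/3$ deterministic probes and $\Omega(\sqrt b)$ randomized probes.*

*Proof.* The adversary starts with the list $(1)$. On a probe $(i,j)$, it marks the numbers $i$ and $j$, appends the smallest unmarked number beyond the end of the list, and answers according to the new list. Later extensions never change this cell. After $q$ probes it can still append one more element if $3q+2\le b$, and then two lists with different ends fit all the answers.

For the randomized bound, let $s=\lfloor\sqrt{b-1}\rfloor$. Take $s$ successive blocks of $s$ numbers, starting at $2$, and choose $a_1,\dots,a_s$ uniformly and independently, one from each block. Run a deterministic algorithm with $q\le s/4$ probes, answering its $h$th probe according to $a_0,\dots,a_h$. That probe depends only on $a_0,\dots,a_{h-1}$. Its answer is correct unless one of its coordinates is among $a_h,\dots,a_s$, which has probability at most $2/s$. The output of this run equals $a_s$ with probability at most $1/s$. So the true success probability is at most $(2q+1)/s$, which is below $2/3$ for large $s$. □

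In an array of black and white cells, a *peak* is a black cell with no black cell immediately above it or immediately to its left.

**Lemma 4.** *Finding a peak in a $b\times b$ array whose bottom-right cell is black takes $O(b)$ probes. It requires at least $(b-1)/3$ deterministic probes and $\Omega(\sqrt b)$ randomized probes.*

*Proof.* For the upper bound, walk up or left along black cells. For the lower bounds, number the rows and columns from the bottom right. Given a list, blacken the path that starts at $(1,1)$ and goes from each $(a_t,a_t)$ to $(a_t,a_{t+1})$ and on to $(a_{t+1},a_{t+1})$. Its only peak is $(a_k,a_k)$, and Lemma 3 applies. □

## 4 Rigid Matrices

### 4.1 Hosts

Let $18\le e\le N-2$. A *host* has $N$ rows and $N+3$ columns. Its *field* is the rectangle in rows $17,\dots,e-1$ and columns $e+3,\dots,N+2$. Its cells are divided into four parts; see Figure 1.

- The *plateau* consists of an arbitrary subset of the field, the *entrance* $(e,N+2)$, and the *shaft* $\{(i,N+3):i\ge e\}$.
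- The *ridge* consists of the cells $(i,j)$ with $j-i\in\{1,2\}$.
- The *feeder* consists of $(1,1)$ and the cells with $i-j\in\{1,2\}$.
- The *ground* consists of all other cells.

```
f R R . . . . . . . . .
f . R R . . . o o o o .
f f . R R . . o P o o .
. f f . R R . o P P P .
. . f f . R R . . . P P    <- row e
. . . f f . R R . . . P
. . . . f f . R R . . P
. . . . . f f . R R . P
. . . . . . f f . R R P
```

**Fig. 1.** A host, with the margin above the field reduced to one row. The feeder is f, the ridge is R, and the plateau is P. Ground cells are o in the field and dots elsewhere.

The parts are ordered by value as ground $<$ feeder $<$ ridge $<$ plateau. Within a part, a cell of smaller *depth* has a larger value, and cells of equal depth may be ordered arbitrarily. The depth of $(i,j)$ is $i+j$ on the feeder and the plateau, and $-(i+j)$ on the ridge. On the ground, with $k=\max\{i,j\}$, the depth is
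$$k,\qquad k+\tfrac32,\qquad 2k+\tfrac12,\qquad 3N+i+j$$
according as $\min\{i,j\}$ is $1$, $2$, $3$, or larger.

The following facts are immediate from the definition.

**(H1)** Within each of the ground, the feeder and the plateau, values decrease rightward along rows and downward along columns.

**(H2)** The ridge is an increasing staircase from $(1,2)$ to $(N,N+2)$. The only larger ridge cell in the row or column of a ridge cell is its successor on the staircase.

**(H3)** Plateau cells outside the last column satisfy $i\le e$, $j\ge e+3$ and $j-i\ge4$.

**(H4)** The largest ground cell is $(2,2)$, and the largest feeder cell is $(1,1)$.

A ground cell is smaller than its upper and left neighbors. The feeder ascends to $(1,1)$, which is next to the ridge, and the ridge ascends to the shaft. So the local maxima of a host are exactly the plateau cells with no plateau cell immediately above or to the left.

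### 4.2 Anchoring

Call a position $(x,y)$ of a matrix *near* if $x+y\le40$. Call the matrix *anchored* if it has no local maximum at a near position. The feeder is there to make the next lemma true.

**Lemma 5.** *An anchored submatrix $B$ of a host contains the first 16 rows and the first 16 columns of the host.*

*Proof.* By (H1), an ascending path in $B$ from a plateau cell moves only up and left. So no near position of $B$ holds a plateau cell.

Follow an ascending path from the top-left position of $B$. Until it reaches the ridge, it moves right or down only when passing to a higher part, which happens at most twice. It cannot stop at a near position, so it reaches the ridge at a position with $x+y\le4$. Let $(a,a')$ be the host coordinates of the first ridge cell contained in $B$. Its position also has $x+y\le4$.

A ridge cell at a position with $x+y\le39$ has a larger neighbor, which by (H2) is its successor. Hence $B$ contains the 36 ridge cells after $(a,a')$, and with them rows $a,\dots,a+18$ and columns $a',\dots,a'+18$. From here on we use host coordinates. All the cells we examine are at near positions.

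The feeder cell $(a'+1,a')$ has ground cells above it and to its right, and a smaller feeder cell below it. So its left neighbor in $B$ is larger, and this neighbor must be $(a'+1,a'-1)$. Thus $B$ contains column $a'-1$. If $a'=a+2$, then $(a,a+1)$ would be an earlier ridge cell of $B$. So $a'=a+1$, and $B$ contains column $a$.

Suppose that $a>1$. The same argument at $(a+1,a)$ shows that $B$ contains column $a-1$. Row $a-1$ is missing, since otherwise $(a-1,a)$ would be an earlier ridge cell. Let $w$ be the leftmost feeder cell of row $a$ in $B$, which is $(a,a-2)$ or $(a,a-1)$. Its left, right and lower neighbors are smaller, so it has a larger upper neighbor $(i,j)$, where $i\le a-2\le j$. This neighbor is neither a plateau cell nor an earlier ridge cell, so it is the feeder cell $(1,1)$. Then $a=3$, and $B$ contains row 1 and column $a-1=2$. Thus it contains the earlier ridge cell $(1,2)$, a contradiction.

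So $a=1$, and the lemma follows. □

### 4.3 Searching

An *embedding* of a matrix in a host is a pair of increasing maps, $\rho$ on rows and $\gamma$ on columns, that preserves the relative order of the entries. A matrix is *host-like* if each of its submatrices with at most 200 rows and 200 columns embeds in some host. Different submatrices may need different hosts.

Let $A$ be an anchored host-like $m\times m'$ matrix, and choose at most ten rows and ten columns. Form the submatrix on the first 40 rows and columns and on all rows and columns within distance 5 of a chosen one, as far as these exist. A *chart* for the chosen rows and columns is an embedding of this submatrix in a host. Charts exist, and by Lemma 5 every chart fixes the first 16 rows and columns.

We will use the following principle repeatedly: a statement about a chart that is equivalent to comparisons between entries of $A$ holds in every chart covering those entries as soon as it holds in one.

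Say that rows $x$ and $x+1$ are *linked* if $x<16$ or $A(x+1,1)>A(x,2)$. By the choice of depths, in every chart covering the rows involved,

$$x,\ x+1\text{ are linked}\iff\rho(x+1)=\rho(x)+1,\tag{1}$$

$$A(x',1)>A(x,3)\iff\rho(x')\le2\rho(x)\qquad(x,x'\ge6).\tag{2}$$

Linked columns are defined symmetrically and satisfy the same statements. Let $r$ be the largest number such that the first $r$ rows are successively linked, and define $r'$ likewise for columns. Both are at least 16.

**Lemma 6.** *The numbers $r$ and $r'$ can be found with $O(\lg m+\lg m')$ probes.*

*Proof.* We claim that, for $8\le x\le r$ with $2x\le m$,
$$2x\le r\iff A(2x,1)>A(x,3).$$
For $8\le z\le x$, consider the statements
$$U(z):\ \rho(2z)\le2\rho(z),\qquad V(z):\ \rho(2z-1)>2\rho(z-1).$$
By (2), they do not depend on the chart. Both hold for $z=8$. Since $z\le r$, we have $\rho(z)=\rho(z-1)+1$. Since $\rho$ is increasing, $V(z-1)$ implies $V(z)$, and $U(z)$ implies $U(z-1)$. In particular $V(z)$ always holds.

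If $2x\le r$, then (1) shows that $U(z-1)$ implies $U(z)$, so $U(x)$ holds. Conversely, if $U(x)$ holds, then so does every $U(z)$, and
$$2\rho(z)-2<\rho(2z-1)<\rho(2z)\le2\rho(z).$$
Thus $\rho(2z-1)=2\rho(z)-1$ and $\rho(2z)=2\rho(z)$. Applying this to $z-1$ and $z$ in one chart shows that rows $2z-2$, $2z-1$, $2z$ are successively linked, for all $9\le z\le x$. Hence $2x\le r$, and the claim is proved.

Starting from $x=16$, we double $x$ until $x\le r<2x$. A binary search in $[x/2,x]$ with the same test finds $\lfloor r/2\rfloor$, and one more comparison gives $r$. Columns are symmetric. □

**Lemma 7.** *If $x\le\min\{r,r'\}$, then every chart for row $x$ and column $x$ has $\rho(x)=\gamma(x)$.*

*Proof.* This holds for $x\le16$. For $x\ge16$, columns $x-2$, $x-1$, $x$ are successively linked. So $\rho(x)=\gamma(x)$ if and only if both $(x,x-1)$ and $(x,x-2)$ map to the feeder. By (H4), this says that both entries lie between $A(2,2)$ and $A(1,1)$, which does not depend on the chart. By (1), the statement passes from $x$ to $x+1$. □

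Call $A$ *intact*, with *entrance row* $u$, if the following hold:

- $m'=m+3$, and all consecutive rows and all consecutive columns are linked;
- every chart for rows $u,m$ and columns $u,m$ has $\rho(u)=e$, $\gamma(u+3)=e+3$ and $\gamma(m+3)=N+3$.

Here $e$ and $N$ are the parameters of that chart's host.

**Lemma 8.** *There is an algorithm that, given a host-like matrix with at most $n$ rows and columns, makes $O(\lg n)$ probes and either finds a local maximum, or establishes that the matrix is intact and finds its entrance row.*

*Proof.* First test all near positions. If none is a local maximum, then the matrix is anchored, and we find $r$ and $r'$ by Lemma 6. Let $p=(x,y)$ be the cell with $x\le r$, $y\le r'$ and $y-x\in\{1,2\}$ that maximizes $x+y$. By Lemma 7, every chart for row $x$ and column $x$ maps $p$ to the ridge.

If $p$ is a local maximum, we stop. Otherwise it has a larger neighbor $p'$. This neighbor does not map to the successor of $p$ on the ridge, since then (1) would give one more link and contradict the choice of $p$. By (H2), $p'$ maps to the plateau.

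The images of the upper, left and lower neighbors of $p$ have $j-i\le3$ and are not in the last column. Here we use that rows $x-1$ and $x$ are linked. So (H3) gives $p'=(x,y+1)$.

Apply Lemma 2 to column $y+1$, starting at $p'$, and let $p''=(u,y+1)$ be the result. If $p''$ is a local maximum, we stop. Otherwise, consider any chart for rows $x,u$ and column $x$. The cell $p''$ maps to the plateau and has a larger horizontal neighbor. By (H1), this neighbor is $(u,y)$, and it maps to the plateau as well.

If $\gamma(y+1)<N+3$, then (H3) applied to $p'$ gives $\rho(x)\le e$. Hence $\gamma(y)\le e+2$, and column $\gamma(y)$ has no plateau cell, a contradiction.

So $\gamma(y+1)=N+3$, and $p''$ maps to the shaft. The only plateau cell to the left of a shaft cell is the entrance, so $\rho(u)=e$ and $\gamma(y)=N+2$. The only ridge cell in that column is $(N,N+2)$, so $\rho(x)=N$ and $y=x+2$.

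The chart would cover row $x+1$ and column $y+2$ if they existed, so they do not. Thus the matrix is $x\times(x+3)$, and all its consecutive rows and columns are linked. Finally, in a chart that also covers column $u$, Lemma 7 gives $\gamma(u)=e$ and hence $\gamma(u+3)=e+3$. □

The *field* of an intact matrix consists of rows $17,\dots,u-1$ and columns $u+3,\dots,m+2$. It is nonempty, by (1) and $18\le e\le N-2$. A field cell is *high* if its entry exceeds $A(1,1)$, and *low* otherwise.

**Lemma 9.** *(a) No proper submatrix of a host is intact. (b) In an intact matrix, a high cell with no high cell immediately above it or to its left is a local maximum.*

*Proof.* (a) The inclusion of an intact submatrix restricts to charts. So it fixes the first row and column, skips none by (1), and reaches column $N+3$. Hence $m=N$.

(b) Take a chart for rows $u,m$, columns $u,m$, and the row and column of the cell. It maps the cell to a plateau cell in the field, and its four neighbors to the four neighbors of that cell. The upper and left ones are low or lie just outside the field, so they are not on the plateau. The other two are smaller by (H1). □

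Lemmas 8 and 9(a) are the promised rigidity: one algorithm searches every proper submatrix of every host in $O(\lg n)$ probes.

## 5 Finitely Many Forbidden Submatrices

We now show that finitely many patterns can dictate what happens in the field.

Information is stored in the ties between ground cells. If $(x+1,y)$ and $(x,y+1)$ are both low field cells, the *bit* at $(x,y)$ is 1 when $A(x+1,y)>A(x,y+1)$, and 0 otherwise. In a host these two cells have equal depth.

A *window* is a submatrix on consecutive rows and columns. Its *picture* records which of its cells are in the field, which of those are high, and the bits determined by pairs of cells within the window.

**Lemma 10.** *From a finite set of banned pictures, one can compute a finite set $F$ of patterns such that:*

1. *every matrix in $\mathrm{Forb}(F)$ is host-like, and the intact ones have no window with a banned picture;*
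2. *every host having no window with a banned picture is in $\mathrm{Forb}(F)$;*
3. *$L_F(n)>\lg n-1$ for all $n$.*

*Proof.* A *signature* is an anchored host-like pattern with at most 200 rows and columns, one marked row and one marked column, with the following property: every embedding in a host sends the marked row to $e$, the marked column to $e+3$, and the last column to $N+3$.

A matrix $B$ *carries* a signature if the signature occurs as a submatrix that uses the first 16 rows, the first 16 columns and the last column of $B$. The marks then define a field in $B$. It extends from row 17 to just before the marked row, and from the marked column to just before the last column. By definition, an intact matrix carries a signature that defines its own field.

Let $w$ bound the sides of the banned pictures. We put two kinds of patterns in $F$:

- those with at most 200 rows and columns that embed in no host;
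- those with at most $200+w$ rows and columns that carry a signature and have a window, on successively linked rows and columns, whose picture with respect to that signature is banned.

The patterns of the first kind and the signatures form two fixed finite sets, independent of the input. So $F$ is computable from the banned pictures.

For (1), suppose that an intact matrix has a window with a banned picture. The rows and columns of that window and of the signature form a pattern of the second kind.

For (2), suppose that a pattern of the second kind embeds in a host. The embedding fixes the first 16 rows and columns by Lemma 5, and it respects the field by the definition of a signature. By (1) of Section 4.3, it sends the window to a window. The latter has the same banned picture.

For (3), take a host with $e=N-2$ and keep its first $\lfloor N/2\rfloor$ columns. No submatrix of the result carries a signature, because column $N+3$ is missing. So the result is in $\mathrm{Forb}(F)$. Its only local maximum is its last ridge cell, in row $\lfloor N/2\rfloor-1$ out of $N$. Since $N$ is arbitrary, Theorem 1 applies. □

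A *tile system* $T$ consists of finitely many *tiles*, each black or white, and a set of allowed $2\times2$ arrays over the tiles and a border symbol [12]. A *board* is a rectangular array of tiles whose bottom-right tile is black and which, when surrounded by border symbols, contains only allowed $2\times2$ arrays. Let $Q_T(s)$ be the number of tile probes needed to find a peak in boards of known dimensions at most $s$.

**Theorem 2.** *From a tile system $T$, one can compute a finite set $F$ of patterns and a constant $c$ such that*
$$\lg n-1<L_F(n)=O(\lg n+Q_T(n))\qquad\text{and}\qquad Q_T(s)\le3L_F(2cs+20).$$
*The last inequality also holds for the randomized complexities.*

*Proof.* Number the tiles $1,\dots,\tau$, and let $c=\tau+5$. We draw a board in a field by replacing each tile $t$ with a $c\times c$ block.

- The bottom-right cell of the block is high if and only if the tile is black.
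- The rest of the bottom row is high if and only if the tile and its left neighbor are both black.
- The rest of the right column is high if and only if the tile and its upper neighbor are both black.
- All other cells are low.
- The first $c-2$ bits of the top row spell $110^t10^{\tau-t}$. All other bits are 0.

*The host of a board.* For an $s\times s'$ board, take $e=17+cs$ and $N=e+cs'$, and put the high cells on the plateau. Number the four parts $0,\dots,3$ in increasing order, and give cell $(i,j)$ the value
$$20N\cdot\text{part}-\text{depth}-i/(4N).\tag{3}$$
This is a host in which all bits are 0. To obtain each required 1, exchange the values of the two cells that define it. These pairs are disjoint and each lies within one block, and the exchanges affect no other bit.

The entrance lies below a high cell. So the local maxima of this host are exactly the bottom-right cells of the blocks of peaks. Each entry can be computed from at most three tiles.

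*The rules.* Call a cell a *start* if its bit and the bit to its right are both 1. In the host of a board, the starts are exactly the top-left cells of the blocks. We impose three rules.

1. The top-left cell of the field is a start.
2. The $c\times c$ square at each start lies in the field, and its top row spells a tile. The cells $c$ steps below and $c$ steps to the right of the start are starts or lie outside the field.
3. Adjacent blocks form allowed $2\times2$ arrays, with the outside of the field read as border. The bottom-right tile is black. The high cells of each block are as specified above.

A violation is visible in a window with sides at most $3c$. We ban the pictures of violations and take $F$ from Lemma 10.

The host of every board obeys the rules, so it lies in $\mathrm{Forb}(F)$. It has at most $2cs+20$ columns when the board has sides at most $s$. Simulating a matrix algorithm on it gives the last inequality, with or without randomness.

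For the upper bound, run Lemma 8 on a matrix in $\mathrm{Forb}(F)$. If no local maximum is found, the matrix is intact and we know its field. By the first two rules, the field is partitioned into blocks that spell tiles. By the third, these form a board, and the high cells are drawn correctly. Each tile can be read with $2c$ probes, so $O(Q_T(n))$ probes find a peak. By Lemma 9(b), the bottom-right cell of its block is a local maximum. □

Next consider a Turing machine $M$ with one semi-infinite tape, started on blank input. Some of its transitions, including the first one executed, are designated as *ticks*. Let $b(s)$ be the number of ticks in its first $s$ steps.

**Lemma 11.** *From $M$ one can compute a finite set $F$ with $L_F(n)>\lg n-1$ and the following properties. If $M$ halts, then $L_F(n)=\Theta(\lg n)$. Otherwise there is a constant $C$ such that, for all large $n$,*
$$\frac{b(\lfloor n/C\rfloor)-1}{9}\le L_F(n)\le C\,(\lg n+b(n)).$$
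*If $M$ never halts and ticks at every step, then randomized algorithms need $\Omega(\sqrt n)$ probes.*

*Proof.* We use tiles with four layers, each enforced by standard local constraints.

1. A marked diagonal from the bottom-right to the top-left tile forces the board to be a square, say $s\times s$.
2. The $t$th row from the bottom holds the configuration of $M$ at step $t$, with the tape running leftward from the right edge. Every tile of the row records whether this step is a tick. Halting configurations have no tiles.
3. Each row holds a word $0\cdots01\cdots1$. It has one more 1 than the row above if its step is a tick, and equally many otherwise. The top border counts as all zeros. Thus the bottom row has $b(s)$ ones.
4. The word of the bottom row is copied up the columns, and reflected at the diagonal to be copied along the rows. A tile may be black only if both copied bits are 1.

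Boards of side $s$ exist exactly when $M$ runs for at least $s$ steps. All four layers are determined by $s$. The black tiles form an arbitrary subset of the bottom-right $b(s)\times b(s)$ square that contains the bottom-right tile.

If $M$ halts, then $Q_T$ is bounded. Otherwise Lemma 4 gives $(b(s)-1)/3\le Q_T(s)=O(b(s))$, together with the randomized bound. Now apply Theorem 2. □

## 6 Achievable Complexities

In this section, $g$ maps positive integers to positive integers.

**Theorem 3.** *The unbounded functions $L_{\mathcal P}$ are, up to constant factors, exactly the nondecreasing functions $g$ with $\lg n\le g(n)\le n$.*

*Proof.* If $L_{\mathcal P}$ is unbounded, take $g(n)=\min\{n,L_{\mathcal P}(n)+1\}$. It has the required form by Theorem 1, and it is $\Theta(L_{\mathcal P})$ because $L_{\mathcal P}(n)=O(n)$.

Conversely, let $g$ be given. For each large $n$, put $N=n-3$, $e=\lfloor N/2\rfloor$ and $b=\min\{g(n),\lfloor n/3\rfloor\}$. Call a host with these parameters *selected* if its high cells lie in the bottom-right $b\times b$ square of the field and include the bottom-right cell of the field. Let $\mathcal P$ consist of the selected hosts and all their submatrices.

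By Lemma 9(a), the algorithm of Lemma 8 finds a local maximum unless its input is a selected host. In that case Lemma 4 finishes the search. So $L_{\mathcal P}(n)=O(\lg n+g(n))=O(g(n))$.

With the values (3), a probe to a selected host depends on at most one cell of the $b\times b$ square, and the local maxima are the peaks of the square. So Lemma 4 gives $L_{\mathcal P}(n)=\Omega(g(n))$. □

Below, polynomial time refers to $n$ written in binary.

**Theorem 4.** *Let $g$ be nondecreasing and computable in polynomial time, with $g(n)\le n$. Then there are a finite set $F$ and a constant $C$ such that, for all large $n$,*
$$\frac{\lg n+g(\lfloor n/C\rfloor)}{C}\le L_F(n)\le C\,(\lg n+g(n)).$$
*In particular, if also $g(n)\ge\lg n$ and $g(2n)=O(g(n))$, then $L_F(n)=\Theta(g(n))$.*

*Proof.* After its initial tick, let $M$ work in stages $k=1,2,\dots$. In stage $k$, it counts down from $2^k$, computes $g(2^k)$, and ticks $g(2^k)-g(2^{k-1})$ times. With binary counters, the stage takes $O(2^k)$ steps, and its ticks come after step $2^k$. Hence $g(\lfloor s/C'\rfloor)\le b(s)\le g(s)$ for a constant $C'$ and all large $s$. Apply Lemma 11. □

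A real number is *limit-computable* if it is the limit of a computable sequence of rationals, with no requirement on the rate of convergence.

**Theorem 5.** *There is a finite set $F$ with $L_F(n)=n^{\alpha+o(1)}$ if and only if $\alpha\in[0,1]$ and $\alpha$ is limit-computable.*

*Proof.* Necessity follows from Lemma 1 and $L_F(n)=O(n)$.

For sufficiency, run a program that lists rationals in $[0,1]$ converging to $\alpha$. Let $\beta_k$ be the last one it lists within $k$ steps, or 0 if there is none. Then $\beta_k\to\alpha$. The function
$$g(n)=\max_{0\le k\le\lg n}2^{\lfloor k\beta_k\rfloor}$$
is nondecreasing, at most $n$, computable in polynomial time, and equal to $n^{\alpha+o(1)}$. Apply Theorem 4. □

**Theorem 6.** *(a) No algorithm decides, given a finite set $F$, whether $L_F(n)=\Theta(\lg n)$ or $L_F(n)=\Theta(n)$, even under the promise that one of the two holds. One may further promise that, in the second case, randomized algorithms need $\Omega(\sqrt n)$ probes.*

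*(b) The set of finite $F$ for which $L_F$ is bounded by a polylogarithm is $\Sigma^0_2$-complete.*

*Proof.* For (a), make every transition of a given machine a tick. Lemma 11 then reduces the halting problem to our question.

For (b), the condition is that there exists $k$ with $L_F(n)\le k\lg^k n$ for all $n\ge2$. It is $\Sigma^0_2$ by Lemma 1. For hardness, recall that finiteness of a recursively enumerable set $W$ is $\Sigma^0_2$-complete [18].

Let $M$ tick once and then simulate an enumerator of $W$ forever, with polynomial overhead. Whenever a new element appears, say at step $t$ of the enumerator, $M$ ticks $t$ times. If $W$ is finite, then $b$ is bounded and $L_F(n)=\Theta(\lg n)$. Otherwise $b(s)\ge s^\varepsilon$ for some $\varepsilon>0$ and infinitely many $s$, so $L_F$ is not bounded by a polylogarithm. □

Part (b) means that neither the polylogarithmic lists nor the remaining lists can be enumerated. So no sound, effectively axiomatized proof system certifies all the easy cases, and none certifies all the hard ones.

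## 7 Totally Monotone

Following [11], a matrix is *totally $+j$ monotone* if, for $i<i'$ and $j<j'$, the inequality $A(i,j)<A(i',j)$ implies $A(i,j')<A(i',j')$. It is *totally $+i$ monotone* if its transpose is totally $+j$ monotone. For local optimization under the first condition, the bounds in [11] are $\Omega(\lg n)$ and $O(n)$.

**Theorem 7.** *Finding a local maximum of a totally $+j$ monotone matrix with at most $n$ rows and columns takes $\Theta(n)$ deterministic probes. With randomization, $O(\sqrt n\lg n)$ expected probes suffice and $\Omega(\sqrt n)$ are necessary.*

*Proof.* The deterministic upper bound holds for all matrices. For the randomized one we adapt the sampling method of Aldous [2].

The columns in which row $i$ exceeds its vertical neighbors form an interval $I_i$, which two binary searches find. If $I_i$ is nonempty, call the at most two cells of row $i$ just outside it *exits*. There are at most $2n$ exits.

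From any cell, apply Lemma 2 to its column, reaching a cell $(i,j)$ with $j\in I_i$. Then apply it to the segment of row $i$ formed by $I_i$ and its exits. In $O(\lg n)$ probes this gives a local maximum or a strictly larger exit.

Now sample $\lceil\sqrt n\rceil$ rows at random, and repeat this step starting from their largest exit, or from any cell if they have none. The probability that more than $t$ exits lie above the start is at most $(1-t/2n)^{\sqrt n}$. So the expected number of steps is $O(\sqrt n)$.

For the lower bounds, take a list $1=a_0<\dots<a_k\le n$. Let $\pi_j(i)=i$ for $i\le j$, and $\pi_j(i)=-i$ for $i>j$. Call $(i,j)$ *special* if $i=a_t<j<a_{t+1}$ for some $t<k$. Define
$$A(i,j)=\begin{cases}3nj&\text{if }(i,j)\text{ is special},\\ 3nj+\pi_j(i)&\text{if }j\text{ is in the list},\\ -3nj+\pi_j(i)&\text{otherwise.}\end{cases}$$

Let $i<i'$. Row $i'$ beats row $i$ in column $j$ exactly when $j\ge i'$ and $(i,j)$ is not special. The special cells of row $i$, if any, form an interval starting at column $i+1$. So row $i'$ wins on a suffix of the columns, and $A$ is totally $+j$ monotone.

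Every cell but one has a larger neighbor:

- a nonspecial cell off the diagonal, vertically toward the diagonal;
- a special cell, or a cell $(a_t,a_t)$ with $t<k$, to its right;
- a cell $(j,j)$ with $j$ not in the list, to its left.

Hence $(a_k,a_k)$ is the only local maximum. Appending $a_{k+1}$ changes only row $a_k$ and column $a_{k+1}$, so Lemma 3 applies. □

Forbidding the transposed configuration as well gives an exponential speedup. The algorithm is the nested binary search used for Tarski fixed points [9].

**Theorem 8.** *There is an algorithm that finds a local maximum of a totally $+j,+i$ monotone $m\times m'$ matrix with $O(\lg(2m)\lg(2m'))$ probes.*

*Proof.* In column $j$, run the following binary search on an interval of rows, initially all of them. Compare the two middle rows $k$ and $k+1$, and keep the half containing the larger entry. The search ends at a row $i(j)$ that exceeds its vertical neighbors.

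For $j<j'$, consider the first comparison at which the two searches differ. By $+j$ monotonicity, the search in column $j'$ takes the half with the larger row indices. So $i(j)\le i(j')$.

Call column $j<m'$ *rising* if $A(i(j),j)<A(i(j),j+1)$. Regard column 0 as rising and column $m'$ as not rising. A binary search finds $j$ such that $j-1$ is rising and $j$ is not.

The cell $(i(j),j)$ exceeds its vertical and right neighbors. If $j>1$, then $A(i(j-1),j-1)<A(i(j-1),j)$ and $i(j-1)\le i(j)$. By $+i$ monotonicity, the cell exceeds its left neighbor too. □

For square matrices, this matches the $\Omega(\lg^2 n)$ bound of [11, Theorem 3], which is stated for a subclass. The algorithm covers all inverse Monge matrices, that is, those with $A(i,j)+A(i',j')\ge A(i,j')+A(i',j)$ for $i<i'$ and $j<j'$.

## 8 Conclusion

For arbitrary forbidden submatrices, we have determined the deterministic complexities of local optimization up to constant factors. For finite lists we have determined the exponents and realized a broad class of functions, but we do not have an exact description of all the functions that occur.

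Our lists are enormous, and Theorems 7 and 8 show that even $2\times2$ patterns behave in varied ways. It would be interesting to find the smallest pattern size at which undecidability begins. We also leave open the analogous classification for 8-neighborhoods, for randomized algorithms, and for arrays of higher dimension.

## References

1. A. Aggarwal, M. M. Klawe, S. Moran, P. W. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.
2. D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 11(2):403–413, 1983.
3. I. Althöfer and K.-U. Koschnick. On the deterministic complexity of searching local maxima. *Discrete Appl. Math.*, 43(2):111–113, 1993.
4. R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.*, 66, 1966.
5. S. Braunfeld. The undecidability of joint embedding and joint homomorphism for hereditary graph classes. *Discrete Math. Theor. Comput. Sci.*, 21(2), 2019.
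6. S. Brânzei, I. Panageas, and D. Paparas. The query complexity of local search in rounds on general graphs. arXiv:2601.13266, 2026.
7. S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968, 2020.
8. Y.-J. Chang, T. Kopelowitz, and S. Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. *SIAM J. Comput.*, 48(1):122–143, 2019.
9. C. Dang, Q. Qi, and Y. Ye. Computational models and complexities of Tarski's fixed points. Technical report, Stanford University, 2011.
10. S. Dantchev and S. Riis. On relativisation and complexity gap for resolution-based proof systems. In *Proc. Computer Science Logic*, 2003.
11. E. D. Demaine and S. Langerman. Optimizing a 2D function satisfying unimodality properties. In *Proc. 13th European Symposium on Algorithms*, 2005.
12. D. Giammarresi and A. Restivo. Two-dimensional languages. In *Handbook of Formal Languages*, volume 3. Springer, 1997.
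13. J. Kiefer. Sequential minimax search for a maximum. *Proc. Amer. Math. Soc.*, 4:502–506, 1953.
14. D. C. Llewellyn, C. Tovey, and M. Trick. Local optimization on graphs. *Discrete Appl. Math.*, 23(2):157–178, 1989.
15. T. Meyerovitch. Growth-type invariants for $\mathbb Z^d$ subshifts of finite type and arithmetical classes of real numbers. *Invent. Math.*, 184:567–589, 2011.
16. A. Mityagin. On the complexity of finding a local maximum of functions on discrete planar subsets. *Theoret. Computer Sci.*, 310(1–3):355–363, 2004.
17. M. Naor and L. Stockmeyer. What can be computed locally? *SIAM J. Comput.*, 24(6):1259–1277, 1995.
18. R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
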